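\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal H}
\newcommand{\XX}{\mathcal X}
\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\envv}[2]{\operatorname{env}_{#1}(#2)}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\Id}{\operatorname{Id}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bfseries The Enhanced Baillon-Haddad Theorem\\
from One Tangent Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bauschke and Combettes enlarged the Baillon-Haddad theorem to an
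equivalence of six conditions, which links Lipschitz continuous
gradients with cocoercivity, strong convexity of the conjugate, Moreau
envelopes, and proximity operators. We prove the whole equivalence
without using any theorem about envelopes or proximity operators.
Cocoercivity and the envelope and proximal formulas are read off from
one tangent inequality, and the results of Moreau on which the original
proof rests become a corollary. A short telescoping argument then gives
the Baillon-Haddad theorem on open convex subsets of normed spaces.
\end{abstract}

\noindent
\textbf{2020 Mathematics Subject Classification:}\\
Primary 47H09, 90C25; Secondary 26B25, 47H05, 49J50.

\noindent
\textbf{Key Words:}\\
Baillon-Haddad theorem, cocoercivity, convex function, deconvolution,
Moreau envelope, proximity operator.

\section{Introduction}

Let $\HH$ be a real Hilbert space, write $\scal{\cdot}{\cdot}$ for its
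scalar product, set $q=\frac12\|\cdot\|^2$, and fix a real number
$\beta>0$. An operator $T$ from a set $C\subset\HH$ to $\HH$ is called
$1/\beta$-cocoercive (firmly nonexpansive, if $\beta=1$) when
\begin{equation}
\label{e:coco}
(\forall x\in C)(\forall y\in C)\quad
\beta\scal{x-y}{Tx-Ty}\geq\|Tx-Ty\|^2.
\end{equation}
This is in general strictly stronger than $\beta$-Lipschitz continuity.
For gradients of convex functions there is no difference.

\begin{theorem}[Baillon-Haddad {\cite[Corollaire~10]{BH}}]
\label{t:BH}
If a Fr\'echet differentiable convex function $f\colon\HH\to\RR$ has a
$\beta$-Lipschitz continuous gradient, then this gradient is
$1/\beta$-cocoercive.
\end{theorem}

The usual proof goes through the descent lemma
\cite[Theorem~2.1.5]{Nest}; see also \cite{Byrn,WW,Zhou} for elementary
treatments. Bauschke and Combettes \cite[Theorem~2.1]{BC10} proved more:
they added four equivalent conditions, which identify $f$ as a Moreau
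envelope and $\nabla f$ as a rescaled proximity operator. Parts of their
theorem go back to \cite[Proposition~9.b]{More}, to \cite{HUP}, and, in
Euclidean spaces, to \cite[Proposition~12.60]{RW}. Their proof (see also
\cite[Theorem~18.15]{BC17}) rests on five results from Moreau's theory:
the existence of proximal points, the formula for the conjugate of
$\varphi+q$, Moreau's decomposition, the differentiability of the
envelope with the formula for its gradient, and the firm
nonexpansiveness of proximity operators.

Our purpose is to show that none of the five is needed.
Section~\ref{sec:2} proves the six-term equivalence directly and then
recovers all five from it. Section~\ref{sec:3}, which is independent of
Section~\ref{sec:2}, proves the second order theorem
\cite[Theorem~3.3]{BC10} without second derivatives and in any normed
space.

\medskip
{\bfseries Notation and background.}
An extended real-valued function is convex if its epigraph is convex.
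We write $\Gamma_0(\HH)$ for the set of convex functions
$\HH\to\left]-\infty,+\infty\right]$ that are proper and lower
semicontinuous, and
$\varphi^*(u)=\sup_{x\in\HH}(\scal{x}{u}-\varphi(x))$. We use the
following first properties of convexity; see \cite[Section~2.1]{Zali}.
Suprema of convex functions, and infima of jointly convex functions over
one variable, are convex. A differentiable function with a monotone
gradient is convex. If $\varphi\colon\HH\to\RR$ is convex, its
directional derivative $\varphi'(x;\cdot)$ is real-valued and sublinear,
and it satisfies the \emph{tangent inequality}
$\varphi(x+y)\geq\varphi(x)+\varphi'(x;y)$. The only other result we
take from convex analysis is the Fenchel-Moreau theorem
\cite[Corollary~13.38]{BC17}: if $\varphi\in\Gamma_0(\HH)$, then
$\varphi^*\in\Gamma_0(\HH)$ and $\varphi^{**}=\varphi$.

\section{A direct proof of the enhanced Baillon-Haddad theorem}
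\label{sec:2}

For $\varphi\in\Gamma_0(\HH)$, $\gamma>0$, and $x\in\HH$, the Moreau
envelope is defined by
\begin{equation}
\label{e:env}
\envv{\gamma}{\varphi}(x)
=\inf_{y\in\HH}\big(\varphi(y)+q(x-y)/\gamma\big),
\end{equation}
and $\prox_{\gamma\varphi}x$ is the point at which this infimum is
attained. There is at most one such point since $q$ is strictly convex,
and we shall exhibit it whenever we need it. We first dispose of
differentiability by a classical observation (compare \cite{HUP} and
\cite[Lemma~2.4]{WW}).

\begin{proposition}
\label{p:diff}
Let $f\in\Gamma_0(\HH)$ and suppose that $g=\beta q-f$ is convex. Then
$f$ is real-valued and Fr\'echet differentiable on $\HH$.
\end{proposition}
\begin{proof}
The function $g$ never equals $+\infty$, and it is finite at some point
$z$. If $g(y)=-\infty$, convexity on $[y,2z-y]$ would force
$g(z)=-\infty$. So $f$ and $g$ are real-valued. Fix $x\in\HH$. Both
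$\ell=f'(x;\cdot)$ and $\beta\scal{x}{\cdot}-\ell=g'(x;\cdot)$ are
sublinear, hence $\ell$ is linear. The tangent inequalities for $f$ and
$g$ read
\[
(\forall y\in\HH)\quad 0\leq f(x+y)-f(x)-\ell(y)\leq\beta q(y).
\]
As $f$ is lower semicontinuous, the second one bounds $\ell$ from below
near $0$. Thus $\ell$ is continuous, and it is the Fr\'echet derivative
of $f$ at $x$.
\end{proof}

The idea of the next proof is that $f^*-q/\beta$ is, up to scaling, a
supremum of translates of $\beta q-f$, and that we know which translate
attains the supremum at $\nabla f(x)$. The tangent inequality for that
translate does the rest.

\begin{theorem}[Bauschke-Combettes {\cite[Theorem~2.1]{BC10}}]
\label{t:main}
For $f\in\Gamma_0(\HH)$ and $h=f^*-q/\beta$, the six conditions below
are equivalent.
\begin{enumerate}
\item\label{i}
$f$ is Fr\'echet differentiable on $\HH$, with a $\beta$-Lipschitz
continuous gradient.
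\item\label{ii}
$\beta q-f$ is convex.
\item\label{iii}
$h$ is convex, that is, $f^*$ is $1/\beta$-strongly convex.
\item\label{iv}
$h\in\Gamma_0(\HH)$ and
$f=\envv{1/\beta}{h^*}=\beta q-\envv{\beta}{h}\circ\beta\Id$.
\item\label{v}
$h\in\Gamma_0(\HH)$ and
$\nabla f=\prox_{\beta h}\circ\,\beta\Id=\beta(\Id-\prox_{h^*/\beta})$.
\item\label{vi}
$f$ is Fr\'echet differentiable on $\HH$, with a $1/\beta$-cocoercive
gradient.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $g=\beta q-f$. Insert the identity
\begin{equation}
\label{e:square}
\scal{x}{u}-q(u)/\beta=\beta q(x)-\beta q(x-u/\beta)
\end{equation}
into the definition of $f^*(u)$, with $z=x-u/\beta$, and into
$f(x)=f^{**}(x)$. This gives, for all $u$ and $x$ in $\HH$,
\begin{align}
h(u)&=\sup_{z\in\HH}\big(g(z+u/\beta)-\beta q(z)\big),
\label{e:sup}\\
g(x)&=\inf_{u\in\HH}\big(h(u)+\beta q(x-u/\beta)\big)
=\envv{\beta}{h}(\beta x).
\label{e:inf}
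\end{align}

\ref{ii}$\Leftrightarrow$\ref{iii}:
If $g$ is convex, so is $h$ by \eqref{e:sup}. If $h$ is convex, so is
$g$ by \eqref{e:inf}.

\ref{ii}$\Rightarrow$\ref{vi}:
By Proposition~\ref{p:diff}, $f$ is Fr\'echet differentiable. Fix
$x\in\HH$ and set $p=\nabla f(x)$ and $r=x-p/\beta$, so that
$\nabla g(x)=\beta r$. Since $f$ is convex,
$f^*(p)=\scal{x}{p}-f(x)$, which by \eqref{e:square} means
\begin{equation}
\label{e:touch}
h(p)=g(x)-\beta q(r).
\end{equation}
Take $z=r$ in \eqref{e:sup} and use the tangent inequality for $g$ at
$x$:
\begin{equation}
\label{e:key}
(\forall u\in\HH)\quad
h(u)\geq g\big(x+(u-p)/\beta\big)-\beta q(r)\geq h(p)+\scal{u-p}{r}.
\end{equation}
Let $p'$ and $r'$ correspond to a second point $x'$. Adding
\eqref{e:key} with $u=p'$ to the same inequality with $x$ and $x'$
exchanged yields $\scal{p-p'}{r-r'}\geq0$, that is,
$\beta\scal{x-x'}{p-p'}\geq\|p-p'\|^2$.

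\ref{ii}$\Rightarrow$\ref{iv} and \ref{v}:
Keep $x$, $p$, and $r$ as above. We know that $h$ is convex, and it is
proper and lower semicontinuous because $f^*$ is. By the definition of
$h^*$ and \eqref{e:square}, every $v\in\HH$ satisfies
\[
h^*(v)+\beta q(x-v)
\geq\big(\scal{v}{p}-h(p)\big)+\big(\scal{x-v}{p}-q(p)/\beta\big)
=\scal{x}{p}-f^*(p)=f(x).
\]
For $v=r$ both terms are estimated exactly, the first by \eqref{e:key}
and the second because $x-r=p/\beta$. Hence
$f(x)=\envv{1/\beta}{h^*}(x)$ and $r=\prox_{h^*/\beta}x$. With
\eqref{e:inf}, this proves \ref{iv}. By \eqref{e:touch}, the infimum in
\eqref{e:inf} is attained at $p$. Thus
$\prox_{\beta h}(\beta x)=p=\beta(x-r)$, which is \ref{v}.

\ref{iv} or \ref{v}$\Rightarrow$\ref{iii}:
Both conditions include the convexity of $h$.

\ref{vi}$\Rightarrow$\ref{i}$\Rightarrow$\ref{ii}:
The Cauchy-Schwarz inequality gives the first implication. Under
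\ref{i}, it also gives
$\scal{x-y}{\nabla f(x)-\nabla f(y)}\leq\beta\|x-y\|^2$ for all $x$ and
$y$. So $\nabla g$ is monotone and $g$ is convex.
\end{proof}

\begin{remark}
We compare this proof with earlier ones.
\begin{itemize}
\item[(a)]
The closest work is that of Hiriart-Urruty and Plazanet \cite{HUP}. They
showed that two convex functions with sum $q$ are the envelopes of a
pair of conjugate functions, which they expressed by deconvolution.
Formula \eqref{e:sup} is their deconvolution. The inclusion
$r\in\partial h(p)$ stated by \eqref{e:key} is also known, being a form
of \ref{v}. The simplification lies in reading this inclusion off
\eqref{e:sup} first, and deducing \ref{iv}, \ref{v}, and \ref{vi} from
it.
\item[(b)]
In \cite{BC10}, the passage from \ref{ii} to \ref{iii} biconjugates $g$,
and therefore needs the continuity of $f$. The passage from \ref{iii} to
\ref{vi} calls on the five results listed in the introduction. Here the
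first passage is a change of variable, and the five results are replaced
by \eqref{e:key} and the display that follows it.
\item[(c)]
For $u=p'$, the point $x+(u-p)/\beta$ in \eqref{e:key} is the test point
of the descent lemma proof of Theorem~\ref{t:BH}
\cite[Theorem~2.1.5]{Nest}. We do not claim to shorten that proof of the
single implication \ref{i}$\Rightarrow$\ref{vi}. It does not, however,
give \ref{iii}--\ref{v}. Leaving $u$ free lets the same estimate serve
for the full theorem, so that no separate development of envelopes has
to be added to it.
\end{itemize}
\end{remark}

The five results of Moreau \cite{More} now follow with no further work.

\begin{corollary}[Moreau]
Let $\varphi\in\Gamma_0(\HH)$. Then $\prox_\varphi$ is defined on all of
$\HH$ and is firmly nonexpansive. Furthermore,
$(\varphi+q)^*=\envv{1}{\varphi^*}=q-\envv{1}{\varphi}$, and this
function is Fr\'echet differentiable with gradient
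$\prox_\varphi=\Id-\prox_{\varphi^*}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{t:main} with $\beta=1$ and $f=(\varphi+q)^*$. By the
Fenchel-Moreau theorem, $f\in\Gamma_0(\HH)$ and $h=\varphi$, so
\ref{iii} holds.
\end{proof}

\section{A Baillon-Haddad theorem on open convex sets}
\label{sec:3}

On an open convex subset of $\HH$, Theorem~\ref{t:BH} was proved for
twice continuously differentiable functions in \cite[Theorem~3.3]{BC10}.
P\'erez-Aros and Vilches \cite{PV} removed the second order assumption
by means of generalized Hessians, and D.~and G.~Wachsmuth \cite{WW} gave
a simpler proof based on the parallelogram identity. The obstacle is
that the test point used above may leave the domain. We avoid it by
taking small steps, adding the resulting inequalities, and optimizing
only at the end.

No scalar product is needed. Let $\XX$ be a real normed space and let
$\pair{\cdot}{\cdot}$ be its pairing with the dual space $\XX^*$. For
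operators with values in $\XX^*$, \eqref{e:coco} is understood with this
pairing and the dual norm.

\begin{theorem}
\label{t:open}
Let $C\subset\XX$ be nonempty, open, and convex, and let
$f\colon C\to\RR$ be convex with G\^ateaux derivative
$\nabla f\colon C\to\XX^*$. Then $\beta$-Lipschitz continuity and
$1/\beta$-cocoercivity of $\nabla f$ are equivalent.
\end{theorem}
\begin{proof}
Cocoercivity implies Lipschitz continuity by the definition of the dual
norm. Conversely, let $\nabla f$ be $\beta$-Lipschitz continuous, and
suppose that $a$, $b$, $a+w$, and $b-w$ lie in $C$. On $[0,1]$, the
derivative of $t\mapsto f(a+tw)$ is at most
$\pair{w}{\nabla f(a)}+\beta t\|w\|^2$. Together with the tangent
inequality at $b$, this gives
\[
f(b)+\pair{a+w-b}{\nabla f(b)}\leq f(a+w)
\leq f(a)+\pair{w}{\nabla f(a)}+\beta\|w\|^2/2.
\]
Adding the same inequality for $(b,a,-w)$ in place of $(a,b,w)$, we get
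\begin{equation}
\label{e:local}
\pair{2w+a-b}{\nabla f(b)-\nabla f(a)}\leq\beta\|w\|^2.
\end{equation}
Now fix $x\in C$, $y\in C$, and $e\in\XX$. Choose an integer $n\geq1$
such that $x\pm e/n$ and $y\pm e/n$ lie in $C$, and set
$x_k=x+k(y-x)/n$ for $0\leq k\leq n$. By convexity, $x_k\pm e/n\in C$.
For $1\leq k\leq n$, \eqref{e:local} with $(a,b,w)=(x_{k-1},x_k,e/n)$
becomes
\[
\pair{2e+x-y}{\nabla f(x_k)-\nabla f(x_{k-1})}\leq\beta\|e\|^2/n.
\]
Set $d=\nabla f(y)-\nabla f(x)$ and sum over $k$ to obtain
$2\pair{e}{d}-\beta\|e\|^2\leq\pair{y-x}{d}$. The supremum of the
left-hand side over $e\in\XX$ is $\|d\|^2/\beta$.
\end{proof}

\begin{remark}
Inequality \eqref{e:local} appears in the proof of
\cite[Lemma~3.4]{WW}. There it is optimized over $w$ before summation,
and cocoercivity is obtained under an additional assumption on the range
of $\nabla f$. The general Banach space case is left open in
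\cite[Remark~3.2(ii)]{WW}. Theorem~\ref{t:open} settles it, and we are
not aware of an earlier answer.
\end{remark}

\end{document}
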